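\documentclass[11pt,twoside]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[A faster hybrid method for equilibrium problems]{A faster hybrid method for common solutions to pseudomonotone equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a randomized hybrid extragradient method for a common solution of $N$ pseudomonotone equilibrium problems. Like the parallel and cyclic methods of Hieu, it converges strongly to the common solution nearest to the starting point, and it does so without weak continuity. Up to powers of $\log N$, it makes all $N$ residuals at most $\eps$ after $N\eps^{-2/3}+\min\{N,\kappa\sqrt N\}\eps^{-2}$ strongly convex programs in expectation. Here $\kappa$ is a modulus of pseudomonotonicity at accuracy $\eps$. It is finite under Hieu's hypotheses and equals one for monotone bifunctions, where his methods need order $N\eps^{-2}$ programs. The term $N\eps^{-2/3}$ is optimal. The modulus cannot be removed: for $N\ge\eps^{-2}$, the worst case over all pseudomonotone families is $N\eps^{-2}$ up to logarithms.\\
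\textbf{Keywords:} Equilibrium problem, hybrid method, extragradient method, adaptive sampling, oracle complexity.\\
\textbf{MSC(2020):} Primary: 90C33; Secondary: 65K15, 68W20, 90C60.
\end{abstract}

\maketitle

\section{\bf Introduction}\label{intro}

Let $H$ be a real Hilbert space. For $i=1,\ldots,N$, consider a nonempty closed convex set $K_i\subset H$ and a bifunction $f_i:H\times H\to\R$. The $i$th equilibrium problem has the solution set
$$EP(f_i)=\{x\in K_i: f_i(x,y)\ge0\ \ \forall y\in K_i\}.$$
The problem of common solutions to equilibrium problems (CSEP) asks for a point of $F=\bigcap_{i=1}^N EP(f_i)$. It contains convex feasibility, common fixed point problems, and the systems of variational inequalities of Censor, Gibali, Reich and Sabach \cite{CGRS}.

For pseudomonotone bifunctions, the usual building block is the extragradient step \cite{QMH}. It consists of two strongly convex programs,
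\begin{equation}\label{eq:YZ}
\begin{aligned}
Y_i(x)&=\arg\min\{\lambda f_i(x,y)+\tfrac12\|y-x\|^2:y\in K_i\},\\
Z_i(x)&=\arg\min\{\lambda f_i(Y_i(x),y)+\tfrac12\|y-x\|^2:y\in K_i\}.
\end{aligned}
\end{equation}
Hieu \cite{Hieu} combined this step with projections onto half-spaces, in a parallel and in a cyclic order. He proved that both algorithms converge strongly to $P_F(x_0)$ if $F\neq\emptyset$ and conditions (A1)--(A4) below hold. Related methods add fixed point constraints \cite{HMA} or avoid the second program \cite{Hieu2}. For one problem, a linesearch removes the Lipschitz-type condition, and a Minty solution can replace pseudomonotonicity \cite{DHF}. Madariaga \cite{Mad} proved strong convergence of hybrid methods in which the operators are activated at random.

These are convergence theorems, and they leave open how much work is needed when $N$ is large. We measure work by the number of programs \eqref{eq:YZ} solved, and accuracy by the residuals
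$$r_i(x)=\|x-Y_i(x)\|,\qquad R(x)=\max_{1\le i\le N}r_i(x).$$
Put $D=\dist(x_0,F)$ and $M=D/\eps$. For the methods above, the standard telescoping argument gives at best $O(NM^2)$ programs to reach $R(x)\le\eps$. We know of no smaller published bound for the CSEP. For minimizing the maximum of $N$ convex functions, Carmon, Jambulapati, Jin and Sidford \cite{CJJS} and Asi et al.\ \cite{Asi} obtained the order $NM^{2/3}+M^2$, which is optimal up to logarithms. Their methods rely on the values of convex functions. They do not apply to the residuals $r_i$, which need not be convex even for monotone problems.

We propose a hybrid method with the following properties.
\begin{itemize}
\item[(a)] It converges strongly to $P_F(x_0)$ under Hieu's hypotheses with weak continuity deleted (Theorem \ref{thm:main}(i)).
\item[(b)] For any fixed $\alpha>0$, it reaches $R(x)\le\eps$ after
$$O\big(NM^{2/3}+\min\{N,\kappa N^{1/2+\alpha}\}M^2\big)$$
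programs in expectation (Theorem \ref{thm:main}(ii)). The modulus $\kappa=\kappa(\eps)$ is defined in \eqref{eq:kappa}. The method does not need to know $\eps$, $D$ or $\kappa$.
\item[(c)] Under a linear error bound and with bounded $\kappa$, the mean squared distance to $P_F(x_0)$ after $n$ iterations is $O(n^{-3}+\kappa N^{\alpha-1/2}n^{-1})$ (Theorem \ref{thm:dist}). An iteration costs $O(N)$ programs on average. For Halpern-type methods under linear regularity, Barros et al.\ \cite{BBGS} obtain $O(n^{-1})$.
\end{itemize}
We also prove lower bounds (Theorem \ref{thm:lower}). On monotone problems the term $NM^{2/3}$ is optimal, and Hieu's algorithms need order $NM^2$ programs. On the whole pseudomonotone class, with $N\ge M^2$, no method with bounded queries improves on $NM^2$ by more than logarithms. So some modulus has to appear in (b).

Several ingredients are borrowed. The projections are of Haugazeau type \cite{BC}, and keeping old half-spaces to obtain a Cauchy sequence comes from the shrinking projection method \cite{TTK}. Sampling often violated constraints more frequently is Clarkson's idea \cite{Cl}. Inner loops of geometric length appear in \cite{LJ}, computations of random depth in \cite{Asi}, and summation of the extragradient inequality in \cite{Nem}. The lower bounds use randomly rotated chains \cite{NY,WS}, and the chain for $NM^{2/3}$ is adapted from \cite{CJJS}. The main new steps are Lemma \ref{lem:block}, which controls all residuals at one averaged point, and the pseudomonotone construction in Theorem \ref{thm:lower}(iii).

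Section \ref{pre} contains the estimates for a single problem. The algorithm and its analysis are in Section \ref{main}, and the lower bounds are in Section \ref{lower}.

\section{\bf Preliminaries}\label{pre}

We refer to the following conditions.
\begin{itemize}
\item[(A1)] For $x,y\in K_i$, $f_i(x,y)\ge0$ implies $f_i(y,x)\le0$.
\item[(A2)] There are $c_1,c_2>0$ such that, for all $x,y,z\in H$,
$$f_i(x,y)+f_i(y,z)\ge f_i(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2.$$
\item[(A3)] $f_i$ is sequentially weakly continuous on $H\times H$.
\item[(A4)] Each function $f_i(x,\cdot)$, $x\in H$, is convex and subdifferentiable on $H$.
\end{itemize}
In \cite{Hieu} all four are assumed, with (A1) on the whole space. Our standing assumptions are (A1), (A2), (A4) and $F\ne\emptyset$. Conditions (A1) and (A2) give $f_i(x,x)=0$ on $K_i$. By (A4), $f_i(x,\cdot)$ is finite, convex and lower semicontinuous, hence continuous. We fix
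$$c=\max\{c_1,c_2\},\qquad 0<\lambda<\frac1{2c},\qquad \theta=1-2\lambda c,\qquad \beta=\frac9\theta,$$
and write $[t]_+=\max\{t,0\}$. The first lemma is a form of the estimates in \cite{QMH}.

\begin{lemma}\label{lem:eg}
Let $x\in H$, $y=Y_i(x)$, $z=Z_i(x)$ and $v\in K_i$. Then
\begin{align}
\theta\|x-y\|^2+\theta\|y-v\|^2&\le\|x-v\|^2+2\lambda f_i(y,v),\label{eq:key}\\
\|z-v\|^2+\theta\|y-z\|^2&\le\|x-v\|^2+2\lambda f_i(y,v).\label{eq:eg}
\end{align}
The set $EP(f_i)$ is closed and convex, and it is the zero set of $r_i$.
\end{lemma}

\begin{proof}
The optimality conditions for \eqref{eq:YZ} give
\begin{align}
\lambda\big(f_i(x,v)-f_i(x,y)\big)&\ge\langle x-y,v-y\rangle,\label{eq:opt1}\\
\lambda\big(f_i(y,v)-f_i(y,z)\big)&\ge\langle x-z,v-z\rangle.\label{eq:opt2}
\end{align}
By \eqref{eq:opt1} and (A2),
$$2\lambda f_i(y,v)\ge2\langle x-y,v-y\rangle-(1-\theta)(\|x-y\|^2+\|y-v\|^2),$$
which is \eqref{eq:key}. In particular, $2\lambda f_i(y,z)\ge\theta\|y-z\|^2-\|x-z\|^2$. Adding twice \eqref{eq:opt2} gives \eqref{eq:eg}.

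If $p\in EP(f_i)$, then $f_i(v,p)\le0$ for all $v\in K_i$ by (A1). If $p\in K_i$ has the latter property, then \eqref{eq:key} with $x=v=p$ gives $r_i(p)=0$. If $r_i(p)=0$, then $p\in EP(f_i)$ by \eqref{eq:opt1}. The three properties are therefore equivalent, and the second defines a closed convex set.
\end{proof}

A \emph{probe} of problem $i$ at $x$, of depth $\gamma\ge1$, consists of $\gamma$ extragradient steps:
$$z_0=x,\qquad y_s=Y_i(z_{s-1}),\quad z_s=Z_i(z_{s-1})\quad(s=1,\ldots,\gamma).$$
It costs $2\gamma$ programs. Its \emph{displacement} is
$$d_i(x,\gamma)=\max_{1\le s\le\gamma}\max\{\|y_s-x\|,\|z_s-x\|\}.$$
This number is nondecreasing in $\gamma$ and is at least $r_i(x)$. With the first $s$ that attains the maximum, the \emph{cut} of the probe is
$$C_i(x,\gamma)=\{v\in H:\|z_s-v\|^2+\theta\|y_s-z_s\|^2\le\|x-v\|^2\}.$$
The defining inequality is affine in $v$.

\begin{lemma}\label{lem:probe}
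Every probe has the following properties.
\begin{itemize}
\item[(i)] If $p\in EP(f_i)$, then $p\in C_i(x,\gamma)$ and $\|y_s-p\|\le\theta^{-1/2}\|x-p\|$ for all $s$.
\item[(ii)] If $v\in C_i(x,\gamma)$, then $d_i(x,\gamma)^2\le\beta\|x-v\|^2$.
\item[(iii)] For each $v\in K_i$ there is $s\le\gamma$ with $-\lambda f_i(y_s,v)\le d_i(x,\gamma)\|x-v\|/\gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Since $f_i(y_s,p)\le0$, inequality \eqref{eq:eg} shows that $\|z_s-p\|$ is nonincreasing and that $p$ lies in the cut. The bound on $y_s$ follows from \eqref{eq:key}.

(ii) For the index $s$ that defines the cut, we have $\|z_s-x\|\le2\|x-v\|$ and $\|y_s-z_s\|\le\theta^{-1/2}\|x-v\|$.

(iii) Summing \eqref{eq:eg} over the steps gives
\[-2\lambda\sum_{s=1}^\gamma f_i(y_s,v)\le\|x-v\|^2-\|z_\gamma-v\|^2\le2\|x-z_\gamma\|\,\|x-v\|.\qedhere\]
\end{proof}

The next lemma takes the place of (A3) in the convergence proof.

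\begin{lemma}\label{lem:closed}
If $x_n\to p$ strongly and $d_i(x_n,1)\to0$, then $p\in EP(f_i)$.
\end{lemma}

\begin{proof}
The points $y_n=Y_i(x_n)$ tend to $p$, so $p\in K_i$. By Lemma \ref{lem:probe}(iii), $\liminf f_i(y_n,v)\ge0$ for all $v\in K_i$. Choose $\rho>0$ such that $f_i(p,w)\le1$ whenever $\|w-p\|\le\rho$. If $y_n\ne p$, put $w_n=p+\rho(p-y_n)/\|p-y_n\|$. Convexity and (A2) give
$$\frac{f_i(y_n,p)}{\|p-y_n\|}\le\frac{f_i(y_n,w_n)-f_i(y_n,p)}{\rho}\le\frac{1+c\|y_n-p\|^2+c\rho^2}{\rho}.$$
Hence $\limsup f_i(y_n,p)\le0$. Applying (A2) to $y_n,p,v$ and passing to the limit, we get $f_i(p,v)\ge-c\|v-p\|^2$ for all $v\in K_i$. Replace $v$ by $p+t(v-p)$ with $0<t\le1$. By convexity, $f_i(p,v)\ge-ct\|v-p\|^2$. Now let $t\to0$.
\end{proof}

Fix $x_0\in H$. Let $x^\dagger=P_F(x_0)$, and let $\mathbb B$ be the closed ball with centre $x^\dagger$ and radius $\theta^{-1/2}D$. For $\eps\ge0$, the \emph{modulus} $\kappa(\eps)$ is the least $\kappa\ge1$ such that
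\begin{equation}\label{eq:kappa}
f_i(y,x)\le\kappa\,[-f_i(x,y)]_++\frac{\theta\eps^2}{8\lambda}\qquad\text{for all $i$ and all }x,y\in K_i\cap\mathbb B.
\end{equation}
We set $\kappa(\eps)=\infty$ if there is no such number. The modulus of the family is the largest of the moduli of its members on $\mathbb B$, so it contains no hidden factor depending on $N$.

\begin{lemma}\label{lem:kappa}
\begin{itemize}
\item[(i)] If all $f_i$ satisfy {\rm(A3)}, then $\kappa(\eps)<\infty$ for every $\eps>0$.
\item[(ii)] Suppose that $f_i(x,y)=\vartheta_i(x)g_i(x,y)$ on $K_i\cap\mathbb B$, where $g_i(x,y)+g_i(y,x)\le0$ and $1\le\vartheta_i\le\kappa$. Then $\kappa(0)\le\kappa$. In particular, $\kappa(\eps)=1$ for monotone bifunctions.
\end{itemize}
\end{lemma}

\begin{proof}
If (i) fails, there are an index $i$ and points $x_n,y_n\in K_i\cap\mathbb B$ with
$$f_i(y_n,x_n)>n[-f_i(x_n,y_n)]_++\theta\eps^2/(8\lambda).$$
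Pass to a subsequence with $x_n\rightharpoonup x$ and $y_n\rightharpoonup y$. The left side converges to $f_i(y,x)>0$, and therefore $[-f_i(x_n,y_n)]_+\to0$. Thus $f_i(x,y)\ge0$, contrary to (A1). For (ii), note that $f_i(y,x)\le-f_i(x,y)\vartheta_i(y)/\vartheta_i(x)$.
\end{proof}

Finally, put
$$W(u)=\{v\in H:\langle x_0-u,u-v\rangle\ge0\},\qquad \Delta(u)=D^2-\|u-x_0\|^2.$$
If $u$ is the projection of $x_0$ onto a closed convex set, then this set lies in $W(u)$. Expanding $\|v-x_0\|^2$ shows that
\begin{equation}\label{eq:W}
\|v-u\|^2\le\Delta(u)-\Delta(v)\qquad\text{for }v\in W(u).
\end{equation}

\section{\bf Main results}\label{main}

We assume $N\ge2$; a single problem may be listed twice. Fix an integer $k\ge2$ and put
$$L=\lceil N^{1/k}\rceil\ge2,\qquad G=\lceil N^{1/4}\rceil.$$
Note that $k+\ln N\le kL$. A \emph{random depth} is a variable $\gamma\in\{1,\ldots,G\}$ with
$$\PP(\gamma>j)=\frac1{Lj}\qquad(1\le j<G).$$
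Its mean is at most $1+(1+\ln N)/L\le k+1$. The iterations are divided into blocks $J_b=\{a_b+1,\ldots,a_{b+1}\}$, $b\ge0$, where
$$a_0=0,\qquad a_{b+1}=a_b+kg_b,\qquad g_b=\min\{2^b,G\}.$$
Every draw below uses fresh randomness, and ties are broken by a fixed rule.

\begin{algorithm}\label{alg}(The sampled hybrid extragradient algorithm)\\
\textbf{Initialize.} Take $x_0\in H$ and set $H_0=H$, $n=1$. Below, $b$ denotes the block with $n\in J_b$.\\
\textbf{Step 1.} Put $I_n^0=\{1,\ldots,N\}$. For $1\le l<k$, give index $i$ as its score the $l$th largest of the numbers $d_t^i$, $a_b<t<n$, or zero if there are fewer than $l$ of them. Let $I_n^l$ consist of the $\min\{N,L^{k-l}\}$ indices with the highest scores. Let $p_n$ be the average of the uniform distributions on $I_n^0,\ldots,I_n^{k-1}$.\\
\textbf{Step 2.} Put
$$Q_n=W(x_{n-1})\cap W(x_{a_b})\cap\bigcap_{j\ge0:\,2^j<n}W(x_{2^j}),\qquad u_0=P_{Q_n\cap H_{n-1}}(x_0).$$
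Draw $\tau\ge0$ with $\PP(\tau=j)=\frac1{N+1}\big(\frac N{N+1}\big)^j$. For $j=0,\ldots,\tau-1$, draw an index $i$ from $p_n$ and a random depth $\gamma$, and compute
$$u_{j+1}=P_{Q_n\cap W(u_j)\cap C_i(u_j,\gamma)}(x_0).$$
Set $x_n=u_\tau$.\\
\textbf{Step 3.} Draw a random depth $\gamma_n$ and compute $d_n^i=d_i(x_n,\gamma_n)$ for all $i$ in parallel. Set $H_n=C_i(x_n,\gamma_n)$ for an index $i$ that maximizes $d_n^i$.\\
\textbf{Step 4.} If $n=a_{b+1}$, split $J_b$ into $g_b$ groups of $k$ consecutive integers. Retain the $\lceil g_b/2\rceil$ groups over which the numbers
$$\delta_t=\|x_t-x_0\|^2-\|x_{t-1}-x_0\|^2$$
have the smallest sums. Let $\bar x_b$ be the mean of the first iterates of the retained groups, and compute $R(\bar x_b)$.\\
\textbf{Step 5.} Increase $n$ by one and return to Step 1.
\end{algorithm}

Let $\mathcal F_n$ be the history up to the end of iteration $n$. All draws are discrete, so no question of measurability arises. Since $\E\tau=N$, the expected number of programs in iteration $n$, given $\mathcal F_{n-1}$, is at most
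\begin{equation}\label{eq:cost}
4(k+1)N+N\le7kN.
\end{equation}
Each projection in Step 2 is onto an intersection of at most $\log_2n+5$ half-spaces. We write
$$\Delta_n=\Delta(x_n),\qquad m_n=\sum_{i=1}^Np_n(i)(d_n^i)^2,$$
so that $\Delta_0=D^2$ and $\delta_n=\Delta_{n-1}-\Delta_n$.

\begin{lemma}\label{lem:basic}
Algorithm \ref{alg} is well defined, $\{\Delta_n\}$ is nonincreasing, and for $n\ge1$,
\begin{gather}
\|x_n-x^\dagger\|^2\le\Delta_n,\qquad R(x_n)^2\le\max_i(d_n^i)^2\le\beta\delta_{n+1},\label{eq:sure}\\
\E[Nm_n\mid\mathcal F_{n-1}]\le\beta\,\E[\delta_n\mid\mathcal F_{n-1}].\label{eq:mean}
\end{gather}
\end{lemma}

\begin{proof}
We have $W(x_0)=H$, and all cuts contain $F$. By induction, each generated point $u$ is the projection of $x_0$ onto a closed convex set containing $F$, and so $F\subset W(u)$. Each generated point lies in the set $W$ of its predecessor. By \eqref{eq:W}, $\Delta$ is nonincreasing along the generated points, and the first inequality in \eqref{eq:sure} holds. The point $u_0$ of iteration $n+1$ lies in $H_n\cap W(x_n)$. Lemma \ref{lem:probe}(ii) and \eqref{eq:W} now give the rest of \eqref{eq:sure}.

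Condition on $\mathcal F_{n-1}$, and continue the sequence $\{u_j\}$ of Step 2 indefinitely, independently of $\tau$. Put $\Phi(u)=\sum_ip_n(i)\E_\gamma\, d_i(u,\gamma)^2$. The same two facts give
$$\E\Phi(u_j)\le\beta\,\E[\Delta(u_j)-\Delta(u_{j+1})].$$
Since $N\PP(\tau=j)=\PP(\tau>j)$, we obtain
\[N\E m_n=\sum_{j\ge0}\PP(\tau>j)\,\E\Phi(u_j)\le\beta\,\E[\Delta(u_0)-\Delta(u_\tau)]\le\beta\,\E\delta_n.\qedhere\]
\end{proof}

The lists of Step 1 prevent any one problem from having a large displacement often.

\begin{lemma}\label{lem:lists}
Let $\eta>0$ satisfy $\eta^2\ge kL\sum_{t\in J_b}m_t$. Then, for each $i$, there are at most $k-1$ times $t\in J_b$ with $d_t^i>\eta$.
\end{lemma}

\begin{proof}
Call such a time an \emph{alarm} of $i$, and let $N_l$ be the number of indices with at least $l$ alarms. We show that $N_l<L^{k-l}$ for $1\le l\le k$. The case $l=k$ is the assertion.

Let $0\le l<k$, and assume the claim for $l$ if $l\ge1$. Suppose that $i$ has its $(l+1)$st alarm at time $t$. Then $i\in I_t^l$. This is clear for $l=0$. For $l\ge1$, the score of $i$ exceeds $\eta$, and at most $N_l\le|I_t^l|$ indices have such a score. Hence $p_t(i)\ge1/(kL^{k-l})$. If $N_{l+1}>0$, it follows that
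$$\frac{N_{l+1}\eta^2}{kL^{k-l}}<\sum_{t\in J_b}m_t\le\frac{\eta^2}{kL}.$$
In all cases $N_{l+1}<L^{k-l-1}$.
\end{proof}

For a number $\kappa\ge1$, put
\begin{equation}\label{eq:mu}
\mu=\frac{\kappa k^{3/2}L^{5/2}}{\sqrt N},\qquad \phi_b=\frac{13000}{\theta^3}\Big(\frac{k^3}{g_b^3}+\frac\mu{g_b}\Big).
\end{equation}
The next lemma says that a block with little progress is likely to produce a good point.

\begin{lemma}\label{lem:block}
Let $\eps>0$, possibly depending on $\mathcal F_{a_b}$. Suppose that $\kappa\ge\kappa(\eps)$ and $\mu\le1$. Then
$$\PP\big(R(\bar x_b)>\eps\mid\mathcal F_{a_b}\big)\le\frac1{100}+\frac{\phi_b}{\eps^2}\,\E[\Delta_{a_b}-\Delta_{a_{b+1}}\mid\mathcal F_{a_b}].$$
\end{lemma}

\begin{proof}
All probabilities are conditional on $\mathcal F_{a_b}$. Write $J=J_b$, $g=g_b$, $\bar x=\bar x_b$, and put
$$S=\frac{10\eps^2}{\theta\phi_b},\qquad\eta^2=\frac{kLS}N.$$

\emph{Two likely events.} By \eqref{eq:mean}, Markov's inequality and $1+\beta\le10/\theta$, the event
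\begin{equation}\label{eq:E1}
\sum_{t\in J}(\delta_t+Nm_t)\le S
\end{equation}
fails with probability at most $\phi_b\eps^{-2}\E[\Delta_{a_b}-\Delta_{a_{b+1}}]$.

Let $\ell_t^i$ be the largest $\gamma\le G$ with $d_i(x_t,\gamma)\le\eta$, or zero if there is none. The time $t$ is an alarm of $i$, meaning that $d_t^i>\eta$, exactly when $\gamma_t>\ell_t^i$. Let $\pi_t^i$ be the probability of this event given all draws before $\gamma_t$. The law of the random depth gives
\begin{equation}\label{eq:depth}
\frac1{\ell_t^i}\le L\pi_t^i+\frac1G\qquad\text{if }\ell_t^i\ge1.
\end{equation}
Let $n_i$ be the number of alarms of $i$ in $J$. Since $(1-\pi/2)e^{\pi/2}\le1$ for $\pi\in[0,1]$, successive conditioning shows that $2^{-n_i}\exp(\frac12\sum_{t\in J}\pi_t^i)$ has mean at most one. Thus, with probability at least $99/100$,
\begin{equation}\label{eq:E2}
\sum_{t\in J}\pi_t^i\le2n_i\ln2+2\ln(100N)\qquad\text{for all }i.
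\end{equation}

It remains to show that \eqref{eq:E1} and \eqref{eq:E2} imply $R(\bar x)\le\eps$. Fix $i$, and put $\bar y=Y_i(\bar x)$ and $r=r_i(\bar x)$. Lemma \ref{lem:lists} gives $n_i\le k-1$, and so
\begin{equation}\label{eq:pi}
\sum_{t\in J}\pi_t^i\le2(k+\ln N)+10\le5kL.
\end{equation}

\emph{A comparison point.} Each group contains a time that is not an alarm of $i$. Let $\mathcal T$ consist of the first such time in each retained group. Then $g/2\le|\mathcal T|\le G$, and $\ell_t^i\ge1$ for $t\in\mathcal T$.

All iterates of the block lie in $W(x_{a_b})$, hence within $\sqrt S$ of $x_{a_b}$. Therefore $\|x_t-\bar y\|\le2\sqrt S+r$. For $t\in\mathcal T$, apply Lemma \ref{lem:probe}(iii) to the probe at $x_t$ of depth $\ell_t^i$; the algorithm need not have computed this probe. We obtain $v_t\in K_i$ with
\begin{equation}\label{eq:vt}
\|v_t-x_t\|\le\eta,\qquad-\lambda f_i(v_t,\bar y)\le\frac{\eta(2\sqrt S+r)}{\ell_t^i}.
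\end{equation}
The points $x_t$ and $\bar x$ are within $D$ of $x^\dagger$, so $v_t,\bar y\in\mathbb B$ by Lemma \ref{lem:probe}(i). Let $v\in K_i$ be the mean of the points $v_t$, $t\in\mathcal T$.

The sum of $\delta_t$ over a retained group is at most $2S/g$. Since $\|x_t-x_{t-1}\|^2\le\delta_t$, two iterates in such a group are at distance at most $\sqrt{2kS/g}$. All but at most $k-1$ elements of $\mathcal T$ are the first times of their groups. Consequently,
\begin{equation}\label{eq:near}
\|\bar x-v\|\le\frac{2k}g\sqrt{\frac{2kS}g}+\eta.
\end{equation}

\emph{The residual.} By \eqref{eq:depth} and \eqref{eq:pi}, $\sum_{t\in\mathcal T}1/\ell_t^i\le6kL^2$. Also $\kappa kL^2\eta=\mu\sqrt S$. Convexity of $f_i(\bar y,\cdot)$, together with \eqref{eq:kappa} and \eqref{eq:vt}, gives
$$2\lambda f_i(\bar y,v)\le\frac{24\mu\sqrt S}g\,(2\sqrt S+r)+\frac{\theta\eps^2}4.$$
Since $g\le2\sqrt N$, we have $2\eta^2\le4\mu S/g$. Inserting these bounds and \eqref{eq:near} into \eqref{eq:key}, we find
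$$\theta r^2\le\frac{16k^3S}{g^3}+\frac{52\mu S}g+\frac{24\mu r\sqrt S}g+\frac{\theta\eps^2}4.$$
As $\mu\le1$, the third term is at most $\theta r^2/4+576\mu S/(\theta g)$. Hence
$$\frac{3\theta r^2}4\le\frac{628S}\theta\Big(\frac{k^3}{g^3}+\frac\mu g\Big)+\frac{\theta\eps^2}4\le\frac{3\theta\eps^2}4$$
by the choice of $S$. Thus $r\le\eps$.
\end{proof}

The algorithm computes $R(x_n)$ in the course of Step 3, and $R(\bar x_b)$ in Step 4. Let $\nu$ be the first iteration in which one of these values is at most $\eps$. Let $T_\eps$ be the number of programs solved in iterations $1,\ldots,\nu$.

\begin{theorem}\label{thm:main}
Let $f_1,\ldots,f_N$ satisfy {\rm(A1)}, {\rm(A2)} and {\rm(A4)}, and let $F\ne\emptyset$.
\begin{itemize}
\item[(i)] For every outcome of the draws in Algorithm \ref{alg}, the sequences $\{x_n\}$, $\{Y_i(x_n)\}$, $\{Z_i(x_n)\}$ and $\{\bar x_b\}$ converge strongly to $P_F(x_0)$.
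\item[(ii)] There is an absolute constant $C$ such that, for $0<\eps\le D$ and $M=D/\eps$,
$$\E T_\eps\le\frac{Ck^5}{\theta^3}\Big(NM^{2/3}+\min\big\{N,\ \kappa(\eps)N^{\frac12+\frac5{2k}}\big\}M^2\Big).$$
\end{itemize}
\end{theorem}

\begin{proof}
(i) For $n>2^j$ we have $x_n\in W(x_{2^j})$, so $\|x_n-x_{2^j}\|^2\le\Delta_{2^j}-\Delta_n$. Since $\{\Delta_n\}$ converges, $\{x_n\}$ is a Cauchy sequence. Let $p$ be its limit. By \eqref{eq:sure}, $d_i(x_n,1)\le d_n^i\to0$ for each $i$, and Lemma \ref{lem:closed} gives $p\in F$. As $\|p-x_0\|\le D$, we get $p=x^\dagger$. The points $Y_i(x_n)$ and $Z_i(x_n)$ are within $d_n^i$ of $x_n$, and $\bar x_b$ is a mean of iterates of block $b$. They have the same limit.

(ii) The event $\{\nu\ge n\}$ belongs to $\mathcal F_{n-1}$, so \eqref{eq:cost} gives $\E T_\eps\le7kN\,\E\nu$. By \eqref{eq:sure}, $\sum_{n\ge1}R(x_n)^2\le\beta D^2$. Hence $\nu\le1+\beta M^2$ and
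$$\E T_\eps\le70k\theta^{-1}NM^2.$$
This proves the bound with the first entry of the minimum. For the second, we may assume that $\kappa=\kappa(\eps)$ is finite. Since $L\le2N^{1/k}$,
\begin{equation}\label{eq:muN}
\mu N\le6k^{3/2}\kappa N^{\frac12+\frac5{2k}}.
\end{equation}
If $\mu>1$, the last two inequalities finish the proof. So let $\mu\le1$.

Let $q_b$ be the probability that $R(\bar x_{b'})>\eps$ for all $b'<b$, and put $e_b=\E[\Delta_{a_b}-\Delta_{a_{b+1}}]$. Then $\E\nu\le k\sum_bg_bq_b$ and $\sum_be_b\le D^2$. Lemma \ref{lem:block} and $g_{b+1}\le2g_b$ give
\begin{equation}\label{eq:rec}
g_{b+1}q_{b+1}\le\frac{g_bq_b}{50}+\frac{2g_b\phi_be_b}{\eps^2}.
\end{equation}
Let $b_0$ be the first block with $g_b\ge\min\{G,M^{2/3}\}$. Then $\sum_{b\le b_0}g_b\le4M^{2/3}$. Since $k^3G^{-2}\le k^{3/2}\mu$, we have
$$g_b\phi_b\le13000\,\theta^{-3}\big(k^3M^{-4/3}+2k^{3/2}\mu\big)\qquad(b\ge b_0).$$
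Sum \eqref{eq:rec} over $b_0\le b\le B$, absorb the terms $g_bq_b/50$ with $b>b_0$ on the left, and let $B\to\infty$. With an absolute constant $C'$, this yields
$$\sum_bg_bq_b\le C'\theta^{-3}\big(k^3M^{2/3}+k^{3/2}\mu M^2\big).$$
Multiply by $7k^2N$ and use \eqref{eq:muN}.
\end{proof}

An error bound turns Lemma \ref{lem:block} into a rate for the strong convergence itself.

\begin{theorem}\label{thm:dist}
In addition to the hypotheses of Theorem \ref{thm:main}, suppose that $\dist(x,F)\le\sigma R(x)$ whenever $\|x-x^\dagger\|\le D$, where $\sigma\ge1$. Then, for all $n\ge1$,
$$\E\|x_n-P_F(x_0)\|^2\le C\sigma^2D^2\Big(\frac1{n^3}+\frac{\min\{1,\kappa(0)N^{\frac5{2k}-\frac12}\}}n\Big),$$
where $C$ depends only on $k$ and $\theta$.
\end{theorem}

\begin{proof}
We may assume $D>0$. By \eqref{eq:sure}, it suffices to bound $\E\Delta_n$. If $x$ is a convex combination of $x_1,\ldots,x_n$, then $D\le\|x_n-x_0\|+\dist(x,F)$. Hence
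\begin{equation}\label{eq:eb}
\Delta_n\le2D\dist(x,F)\le2\sigma DR(x).
\end{equation}
Taking $x=x_n$ and using \eqref{eq:sure}, we get $\Delta_{n+1}\le\Delta_n-\Delta_n^2/(4\beta\sigma^2D^2)$. Therefore $\Delta_n\le4\beta\sigma^2D^2/n$. In view of \eqref{eq:muN}, only the case $\kappa=\kappa(0)<\infty$ with $\mu\le1$ remains.

Put $\chi_b=(200\sigma D)^2\phi_b$, $X=\Delta_{a_b}$ and $X^+=\E[\Delta_{a_{b+1}}\mid\mathcal F_{a_b}]$. If $X>0$, apply Lemma \ref{lem:block} with $\eps=X/(200\sigma D)$. By \eqref{eq:eb}, $R(\bar x_b)\le\eps$ implies $\Delta_{a_{b+1}}\le X/100$. Thus $X^+\le X/50+\chi_b(X-X^+)/X$, that is,
$$X^+\le X-\frac{49}{50}\,\frac{X^2}{X+\chi_b}.$$
This also holds if $X=0$. The last fraction is convex in $X$, so $\zeta_b=\E\Delta_{a_b}$ satisfies
$$\zeta_{b+1}\le\zeta_b-\frac{49}{50}\,\frac{\zeta_b^2}{\zeta_b+\chi_b}\le\frac{\zeta_b}{50}+\chi_b.$$
Since $\zeta_0\le\chi_0$ and $\chi_b\le8\chi_{b+1}$, induction gives $\zeta_b\le10\chi_b$.

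Let $n\in J_b$, so that $\E\Delta_n\le\zeta_b$, and let $b_1$ be the first block with $g_{b_1}=G$. If $b<b_1$, then $n\le2kg_b$, and $\zeta_b\le10\chi_b$ gives the assertion. For $b\ge b_1$, the number $\chi_b=\chi$ is constant and $\zeta_{b+1}\le\zeta_b-\zeta_b^2/(12\chi)$. Since $n\le3kG(b-b_1+1)$, it follows that
$$\zeta_b\le\frac{12\chi}{b-b_1+1}\le\frac{36kG\chi}n.$$
Finally, $G\chi\le C\sigma^2D^2\mu$, because $G^{-2}\le\mu$.
\end{proof}

\begin{corollary}\label{cor}
Let $A_i:H\to H$ be $\mathcal L$-Lipschitz continuous and pseudomonotone on $K_i$. Suppose that the variational inequalities for $A_i$ on $K_i$ have a common solution, and let $0<\lambda<1/\mathcal L$. Then Algorithm \ref{alg}, with
$$Y_i(x)=P_{K_i}(x-\lambda A_ix),\qquad Z_i(x)=P_{K_i}(x-\lambda A_iY_i(x)),$$
converges strongly to the common solution nearest to $x_0$. If the $A_i$ are monotone and $0<\eps\le D$, then
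\begin{align*}
\E T_\eps&=O\big((NM^{2/3}+\sqrt N\,M^2)\log^5N\big)&&\text{for }k=\lceil\log_2N\rceil+1,\\
\E T_\eps&=O(NM^{2/3})&&\text{for }k=45\text{ and }N\ge M^3.
\end{align*}
The constants depend only on $\lambda\mathcal L$.
\end{corollary}

\begin{proof}
The bifunctions $f_i(x,y)=\langle A_ix,y-x\rangle$ satisfy (A1) and (A4). They satisfy (A2) with $c_1=c_2=\mathcal L/2$, because $f_i(x,y)+f_i(y,z)-f_i(x,z)=\langle A_ix-A_iy,y-z\rangle$. Apply Theorem \ref{thm:main} and Lemma \ref{lem:kappa}(ii). In the first case $N^{5/(2k)}\le6$, and in the second $N^{5/9}M^2\le NM^{2/3}$.
\end{proof}

\begin{remark}
The removal of (A3) matters for this corollary. In infinite dimensions, $\langle Ax,y-x\rangle$ is not weakly continuous even when $A$ is the identity.
\end{remark}

\section{\bf Lower bounds}\label{lower}

Fix $c$ and $\lambda$, and take $H=K_i=\R^d$ and $x_0=0$. An \emph{instance} is a family
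$$f_i(x,y)=c\langle A_ix,y-x\rangle,\qquad i=1,\ldots,N,$$
where the $A_i$ are $2$-Lipschitz continuous, are pseudomonotone on $\R^d$, and have a common zero of norm at most $D$. Every instance satisfies all hypotheses of \cite{Hieu} with $c_1=c_2=c$, and $r_i(x)=\lambda c\|A_ix\|$.

A \emph{query} $(i,x)$ returns $A_ix$. It determines the whole function $f_i(x,\cdot)$, so one query suffices to solve one program. A \emph{method} chooses its queries and its output as measurable functions of earlier answers and of a random seed. We require these points to have norm at most $\Omega$, where $\Omega\ge D$ is arbitrary but fixed. Algorithm \ref{alg} and the algorithms of \cite{Hieu} are methods in this sense. A method \emph{fails} if its output $x$ has $R(x)>\eps$.

\begin{theorem}\label{thm:lower}
There are $c_0,M_0>0$, depending only on $\lambda c$, with the following property. Let $N\ge2$ and $M=D/\eps\ge M_0$, and let $d$ be sufficiently large. In each case below, every method fails with probability at least $1/2$ on some instance of the stated kind.
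\begin{itemize}
\item[(i)] The $A_i$ are monotone, and at most $c_0M^2$ queries are made to $A_1$.
\item[(ii)] The $A_i$ are monotone, and at most $c_0NM^{2/3}$ queries are made in total.
\item[(iii)] The $A_i$ are pseudomonotone, $N\ge M^2$, and at most $c_0NM^2/\ln^4M$ queries are made in total.
\end{itemize}
\end{theorem}

\begin{proof}
Replacing $A_i$ by $sA_i(\cdot/s)$ for a suitable $s>0$, we may assume $\eps=\lambda c$. Then $D=\lambda cM<M/2$, and success means $\max_i\|A_ix\|\le1$.

\emph{The common argument.} Each instance is built from a uniformly random orthonormal system of $V$ vectors, which includes $e_1,\ldots,e_T$, and from an independent random choice of indices. Write $\xi_t(x)=\langle e_t,x\rangle$. We run the method against a simulator. It discloses these data gradually and computes its answers from the disclosed data alone.

Call the run \emph{regular} if every query point, and the output, has inner product at most $\omega$ in absolute value with each vector that was undisclosed when the point was chosen. Given the indices, the seed and the disclosed vectors, an undisclosed vector is uniform on the unit sphere of a subspace of dimension at least $d-V$. By Chebyshev's inequality, a run with $Q$ queries is irregular with probability at most
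$$\frac{(Q+1)V\Omega^2}{\omega^2(d-V)}.$$
This is at most $1/4$ for large $d$. In each case we verify three facts:
\begin{itemize}
\item in a regular run the simulated answers are the true ones;
\item every successful output has $\xi_T>\omega$;
\item the simulator discloses $e_T$ with probability at most $1/4$.
\end{itemize}
The method then fails with probability at least $1/2$ on the random instance, hence on some fixed one.

\medskip
\emph{Proof of} (i). Take $T=\lfloor D^2/16\rfloor$ and $\omega=1/T$. Let $e$ be one more vector of the system, disclosed at the start. The mapping
$$Ux=4e_1+\sum_{t=1}^{T-1}[\xi_t(x)-\omega]_+\,e_{t+1}+\big(3-[\xi_T(x)-\omega]_+\big)e$$
is nonexpansive. Put $A_1=I-U$, $A_2x=\langle e,x\rangle e$, and $A_i=0$ for $i>2$. These operators are monotone and vanish at $\sum_t(4-(t-1)\omega)e_t$, whose norm is at most $D$. If $\xi_T(x)\le\omega$, then $\langle A_2x-A_1x,e\rangle=3$, so $x$ is not successful.

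Only queries to $A_1$ need to be counted, since the other operators are known. At the $t$th such query, the simulator discloses $e_t$ and omits the terms $[\xi_s-\omega]_+$ with $s\ge t$. These terms vanish in a regular run. Fewer than $T$ queries leave $e_T$ undisclosed.

\medskip
\emph{Proof of} (ii). If $N<M^{2/3}$, the claim follows from (i). Otherwise take $T=\lfloor(D/3)^{2/3}\rfloor\le N/2$ and $\omega=1/2$, and set $\xi_0\equiv3T$ and $e_0=0$. Choose distinct indices $o(1),\ldots,o(T)$ uniformly at random. Put
$$A_{o(t)}x=[\xi_{t-1}(x)-\xi_t(x)-1]_+\,(e_{t-1}-e_t),$$
and let the other operators be zero. They are monotone and $2$-Lipschitz, and they vanish at $3T\sum_te_t$, whose norm is at most $D$. A successful output has $\xi_t\ge\xi_{t-1}-2$ for all $t$, so $\xi_T\ge T$.

The simulator keeps a counter $m$, initially zero, and has disclosed $e_t$ and $o(t)$ for $t\le m$. While $m<T$, a query to $i$ is a \emph{trial} for $m+1$: if $i=o(m+1)$, the counter increases by one. The answer is then the true one if $i\in\{o(1),\ldots,o(m)\}$, and zero otherwise. It is correct in a regular run.

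Let $n_t$ be the number of trials for $t$, and let $X_t$ indicate that one of them succeeds. Each of the first $\lfloor N/4\rfloor$ trials succeeds with conditional probability at most $4/N$, because at least $N/4$ equally likely candidates remain. A later success requires $n_t>N/4$. Hence
\begin{equation}\label{eq:trial}
\E X_t\le8\,\E n_t/N.
\end{equation}
After $Q\le NT/32$ queries we have $\E m\le T/4$, so $\PP(m=T)\le1/4$.

\medskip
\emph{Proof of} (iii). The chain in (ii) is short because errors add up along all its links. We now use links of all dyadic lengths, so that errors add up only logarithmically. Each long link is hidden behind a \emph{lock}, and opening the lock takes about as many queries as the link is long.

\emph{The data.} Let $h$ be the largest integer with $64(h+1)^32^h\le D^2$; for large $M_0$ we have $h\ge1$. Put
$$T=2^h,\qquad a=8(h+1),\qquad P=\Big\lfloor\frac{N-1}{h+1}\Big\rfloor\ge2T,$$
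$$\delta=\frac1{2N(\Omega+5)},\qquad\omega=\frac\delta{8T},\qquad\Lambda=\frac{2(\Omega+5)}\delta,\qquad\rho=\frac\omega{4\Lambda^T}.$$
For a \emph{link} $t\in\{1,\ldots,T\}$, let $2^{j(t)}$ be the largest power of two dividing $t$, and let $t^-=t-2^{j(t)}$. For links with the same $j(t)$, the intervals $[t^-,t)$ are disjoint.

Fix disjoint pools $\mathcal P_0,\ldots,\mathcal P_h\subset\{2,\ldots,N\}$ of size $P$. Choose distinct \emph{owners} $o(t)\in\mathcal P_{j(t)}$ uniformly at random. The orthonormal system consists of the $e_t$ and of vectors $u_{t,i,l}$, where $i\in\mathcal P_{j(t)}$ and $1\le l<2^{j(t)}$. Set $\xi_0\equiv a$ and $e_0=0$, and define the affine functions
$$\psi_t=\xi_{t^-}-\xi_t-2,\qquad\psi_{t,i,l}=\delta\Big(\xi_{t^-}-\frac lT\Big)-\langle u_{t,i,l},\cdot\rangle.$$

\emph{The operators.} For $i\in\mathcal P_j$, let $t_i$ be the link owned by $i$, with $t_i=\infty$ if there is none. Let $\varphi_i$ be the maximum of the following functions:
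\begin{itemize}
\item the zero function;
\item the \emph{lock pieces} $\Lambda^s\psi_{s,i,l}$, for $j(s)=j$, $s\le t_i$ and all $l$;
\item the \emph{link piece} $\Lambda^{t_i}\delta\psi_{t_i}$, if $t_i<\infty$.
\end{itemize}
Put $B_i=I-\operatorname{prox}_{\rho\varphi_i}$. This operator is monotone and $1$-Lipschitz. All pieces are $2\Lambda^T$-Lipschitz, so the proximal point is within $\omega/2$ of $x$. It follows that $B_ix$ is unchanged if we delete pieces that are dominated by the remaining ones on the ball of radius $\omega$ around $x$.

For $i=o(t)$, consider the open set
$$O_t=\{x:\|x\|<\Omega+3,\ \psi_t(x)>1,\ \langle u_{t,i,l},x\rangle>1\text{ for all }l\}.$$
Within distance $\omega$ of $O_t$, the link piece exceeds $\Lambda^t\delta/2$. There the lock pieces with $s=t$ are negative, and those with $s<t$ are at most $\Lambda^{t-1}(\Omega+5)=\Lambda^t\delta/2$. Hence $B_i=\rho\Lambda^t\delta(e_{t^-}-e_t)$ on $O_t$. Define
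$$A_ix=B_ix+\tfrac12\dist(x,\R^d\setminus O_t)\,(e_{t^-}-e_t).$$
This operator is $2$-Lipschitz. It has the form $\vartheta(x)B_ix$ with $\vartheta\ge1$, so it is pseudomonotone on $\R^d$. For the other indices in the pools, put $A_i=B_i$.

Let $A_1=I-P_{\mathcal C}$, where $\mathcal C$ is given by the inequalities
$$\langle u_{t,i,l},x\rangle\ge-1,\qquad\langle u_{t,o(t),l},x\rangle\ge\xi_{t-1}(x)-2\qquad\text{for all }t,i,l.$$
All remaining operators are zero.

Let $x^*$ have coordinate $a$ along each $e_t$ and each $u_{t,o(t),l}$, coordinate $\delta a$ along the other $u_{t,i,l}$, and no further component. Then $x^*\in\mathcal C$ and all pieces are nonpositive at $x^*$. So $x^*$ minimizes every $\varphi_i$ and is a common zero. Moreover,
$$\|x^*\|^2\le a^2\Big(\sum_t2^{j(t)}+\delta^2NT\Big)=a^2\Big(\frac h2+1+\delta^2N\Big)T\le a^2(h+1)T\le D^2.$$

\emph{Successful outputs.} Let $\|x\|\le\Omega$ and $\max_i\|A_ix\|\le1$. We show by induction that $\xi_t(x)\ge\xi_{t^-}(x)-8$ for all $t$. The passage from $s$ to $s^-$ deletes one binary digit $1$. The induction hypothesis therefore gives $\xi_{t-1}(x)\ge a-8h=8$. Since $\dist(x,\mathcal C)\le1$, we get
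$$\langle u_{t,o(t),l},x\rangle\ge6-\sqrt2>4\qquad\text{for all }l.$$
If the claim failed for $t$, then $\psi_t(x)>6$, and $O_t$ would contain the open ball of radius $3$ around $x$. This would give $\|A_{o(t)}x\|\ge3/2$, a contradiction. As $T^-=0$, we conclude that $\xi_T(x)\ge a-8>\omega$.

\emph{The simulator.} It keeps an even counter $m$, initially zero. For all $t\le m$, it has disclosed $o(t)$, $e_t$ and all $u_{t,i,l}$. A link $t$ is \emph{current} if $t^-\le m<t$. Each pool has at most one current link, which is then its smallest link beyond $m$.

Suppose that a query to $i\in\mathcal P_{j(t)}$ is the $l$th query to $i$ since $t$ became current, and that $t$ is still current. If $l<2^{j(t)}$, the simulator discloses $u_{t,i,l}$. If $l=2^{j(t)}$, the query is a \emph{trial} for $t$, and the simulator discloses whether $i=o(t)$. If so, $m$ becomes the least even number that is at least $t$. Other queries disclose nothing. After this update, the simulator answers as follows.

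\begin{itemize}
\item If $i=o(t)$ for some $t\le m$, then $A_i$ involves only disclosed data, and the true answer is returned. The same applies to the zero operators outside the pools.

\item For any other index $i$ in a pool, the simulator returns $x-\operatorname{prox}_{\rho\varphi}x$, where $\varphi$ is the maximum of zero and the lock pieces of $i$ whose vectors $u_{s,i,l}$ are disclosed. All these pieces occur in $\varphi_i$, because $t_i>m$.

In a regular run this answer is correct. Indeed, on the ball of radius $\omega$ around $x$, all coordinates that were undisclosed before the query are at most $2\omega$ in absolute value, and $4\omega<\delta/T$. So for a link $s$ with $s^->m$, all pieces are negative on this ball, and $x\notin O_s$. Now let $t$ be the current link of the pool, if there is one, and let $l$ be as above. If $l<2^{j(t)}$, then on this ball
$$\psi_{t,i,l'}<\psi_{t,i,l}\quad(l'>l),\qquad\delta\psi_t<\psi_{t,i,l},$$
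and $x\notin O_t$ in case $i=o(t)$. If $l\ge2^{j(t)}$, the trial has failed. Then $i\ne o(t)$, and all vectors of this lock are disclosed.

\item If $i=1$, note that only even $t$ contribute constraints to $\mathcal C$, and that different $t$ use disjoint sets of coordinates. The projection thus splits over $t$. For $t\le m$ it is computed from disclosed data. For even $t>m$, the simulator raises to $-1$ each disclosed coordinate $\langle u_{t,i',l},x\rangle$ that is below $-1$. In a regular run this is the projection, because $t-1>m$ gives $\xi_{t-1}(x)-2<-1$.
\end{itemize}

\emph{Counting.} Define $n_t$ and $X_t$ as in (ii). The argument for \eqref{eq:trial}, applied within a pool, gives $\E X_t\le8\,\E n_t/P$. Each trial for $t$ uses $2^{j(t)}$ queries, and no query is used twice. So $\sum_t2^{j(t)}n_t\le Q$ after $Q$ queries. A success for $t$ raises $m$ by at most $2^{j(t)+1}$. Therefore $\E m\le16Q/P$.

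For $Q\le PT/64$ this gives $\PP(m=T)\le1/4$. Finally, $T$ is at least a constant multiple of $M^2/\ln^3M$, and $P$ is at least a constant multiple of $N/\ln M$.
\end{proof}

\begin{remark}
By Markov's inequality, Theorem \ref{thm:lower} also bounds the expected number of queries needed to find a point with $R(x)\le\eps$. The parallel and cyclic algorithms of \cite{Hieu} spend a fraction $1/N$ of their programs on each problem. By part (i), they need order $NM^2$ programs on some monotone instances. For $N\ge M^3$, Corollary \ref{cor} and part (ii) show that the optimal order for monotone instances is exactly $NM^{2/3}$. In the same range, Theorem \ref{thm:main} and part (iii) show that the optimal order for pseudomonotone instances is $NM^2$, up to a factor $\ln^4M$.
\end{remark}

\begin{remark}
We have not proved that the factor $\kappa\sqrt N$ is optimal, and part (iii) covers only $N\ge M^2$. Our bounds count programs and not parallel time, since Step 2 of Algorithm \ref{alg} is sequential. The numerical constants have not been optimized.
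\end{remark}

\begin{thebibliography}{20}

\bibitem{Asi} H. Asi, Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, Stochastic bias-reduced gradient methods, \textit{Adv. Neural Inf. Process. Syst.} \textbf{34} (2021); arXiv:2106.09481.

\bibitem{BBGS} P. Barros, R. Behling, V. Guigues and L.-R. Santos, New operator designs for Halpern iterations with explicit rates under H\"older error bounds, arXiv:2601.14451 (2026).

\bibitem{BC} H. H. Bauschke and P. L. Combettes, A weak-to-strong convergence principle for Fej\'er-monotone methods in Hilbert spaces, \textit{Math. Oper. Res.} \textbf{26} (2001), 248--264.

\bibitem{CJJS} Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, Thinking inside the ball: near-optimal minimization of the maximal loss, \textit{Proc. COLT} (2021); arXiv:2105.01778.

\bibitem{CGRS} Y. Censor, A. Gibali, S. Reich and S. Sabach, Common solutions to variational inequalities, \textit{Set-Valued Var. Anal.} \textbf{20} (2012), 229--247.

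\bibitem{Cl} K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, \textit{J. ACM} \textbf{42} (1995), 488--499.

\bibitem{DHF} L. Deng, R. Hu and Y. Fang, A linesearch projection algorithm for solving equilibrium problems without monotonicity in Hilbert spaces, arXiv:2006.04022 (2020).

\bibitem{Hieu} D. V. Hieu, The common solutions to pseudomonotone equilibrium problems, arXiv:1510.08009 (2015).

\bibitem{Hieu2} D. V. Hieu, Hybrid algorithms without the extra-steps for equilibrium problems, arXiv:1510.08217 (2015).

\bibitem{HMA} D. V. Hieu, L. D. Muu and P. K. Anh, Parallel hybrid extragradient methods for pseudomonotone equilibrium problems and nonexpansive mappings, \textit{Numer. Algorithms} \textbf{73} (2016), 197--217.

\bibitem{LJ} L. Lei and M. I. Jordan, Less than a single pass: stochastically controlled stochastic gradient, \textit{Proc. AISTATS} (2017).

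\bibitem{Mad} J. I. Madariaga, An abstract stochastic Haugazeau method for best approximation, arXiv:2603.00891 (2026).

\bibitem{Nem} A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, \textit{SIAM J. Optim.} \textbf{15} (2004), 229--251.

\bibitem{NY} A. S. Nemirovsky and D. B. Yudin, \textit{Problem Complexity and Method Efficiency in Optimization}, Wiley, New York, 1983.

\bibitem{QMH} T. D. Quoc, L. D. Muu and N. V. Hien, Extragradient algorithms extended to equilibrium problems, \textit{Optimization} \textbf{57} (2008), 749--776.

\bibitem{TTK} W. Takahashi, Y. Takeuchi and R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, \textit{J. Math. Anal. Appl.} \textbf{341} (2008), 276--286.

\bibitem{WS} B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, \textit{Adv. Neural Inf. Process. Syst.} \textbf{29} (2016).

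\end{thebibliography}
\end{document}
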